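# Adversarially Robust Linear-Quadratic Control with an Unknown Budget: Attainable Tradeoffs and a Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarially robust controller is designed for a given bound $\varepsilon$ on the adversary's power, and it pays for that choice when the true power is different. We ask what a single controller can guarantee at all budgets at once. We consider a known, partially observed linear plant with Gaussian noise, standard LQG regularity conditions, long-run average cost, and arbitrary causal policies. Our guarantees hold up to a tolerance $\eta(1+\varepsilon)$, with $\eta>0$ arbitrarily small.

We give a necessary and sufficient condition for a continuous concave curve of cost against budget to be attainable. The only obstruction is a finite family of stationary Gaussian attacks that produce identically distributed measurements. Two consequences follow. First, let $v(\varepsilon)$ be the minimax cost when the budget is known. Every such plant has one controller that guarantees
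$$\Big(\sqrt{v(\varepsilon)}+\sqrt{v(\varepsilon)-v(0)}\Big)^2\le 4v(\varepsilon)\qquad\text{for all }\varepsilon\ge0 .$$
At $\varepsilon=0$ this is the optimal LQG cost. The formula and the factor four are sharp over the class of plants, and linear controllers achieve no plant-independent factor. Second, if the steepest attack on the LQG loop changes the measurement spectrum to first order, then one controller is minimax at all sufficiently small budgets, including zero.

## 1 Introduction

How much nominal performance does robustness cost? Lee, Zhang, Hassani and Matni (2022) made this question quantitative for a linear system driven by noise and by a causal adversary of average power at most $\varepsilon$. They found the optimal state feedback for each $\varepsilon$, and bounded its excess nominal cost in terms of controllability gramians. Their purpose was to help a designer decide how much robustness to build in. A sequel treats measurement feedback (Lee et al., 2023).

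These bounds describe one family of linear controllers, each tuned to one budget. They leave open whether the loss is forced on every controller. A designer rarely knows the budget, so the relevant object is the whole curve that gives a controller's worst-case cost at each $\varepsilon$. Its value at zero is the nominal cost.

A nonlinear controller can try to infer the strength of the attack from its measurements. Under partial observation, however, it does not observe its own cost. Attacks of very different power can also look identical while calling for opposite responses. We show that, for concave guarantees and long-run averages, this ambiguity is the only source of the tradeoff. We then determine how large its effect can be.

### 1.1 Contributions

All results are under Assumption 1 below, and attainability is up to the tolerance in Definition 1.

- **Attainable curves (Theorem 1).** A continuous concave curve is attainable if and only if it passes a least-squares test for every finite family of indistinguishable stationary attacks. Necessity holds against all nonlinear, time-varying and randomized policies. Sufficiency is proved with a deterministic policy that knows neither the budget nor the horizon.
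- **A sharp plant-independent bound (Theorems 2 and 3).** The curve $(\sqrt v+\sqrt{v-v(0)})^2$ is always attainable. No smaller function of $v(\varepsilon)$ and $v(0)$ is compatible with nominal optimality on all plants. The best plant-independent ratio to the minimax curve is exactly four. For linear policies it is infinite.
- **No tradeoff at small budgets (Theorem 4).** Under an explicit first-order visibility condition, one policy attains the minimax cost on a whole interval $[0,\varepsilon_0]$. The condition holds whenever the attack and noise channels are proportional and the LQG controller is nonzero. It cannot be omitted.

### 1.2 Related Work

The objective that combines white noise with a power-bounded input goes back to Doyle et al. (1994). Lee et al. (2022, 2023) solve it under state feedback, give sufficient conditions for an output feedback solution, and bound the resulting tradeoffs for state feedback and estimation. Mixed $\mathcal H_2/\mathcal H_\infty$ synthesis balances two criteria over linear controllers (Bernstein and Haddad, 1989; Malik et al., 2024). Kaftal et al. (1992) obtain simultaneous constant-factor bounds in the two norms for Nehari-type problems, where both norms measure the same operator. Theorem 3 shows that linear controllers have no such guarantee here, where the noise and attack channels may differ.

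For a known Wasserstein radius, linear or affine policies are optimal in several distributionally robust models (Taşkesen et al., 2023; Nylöf et al., 2026). Our Lemma 1 is a statement of that kind and serves as the baseline.

Online control adapts to unknown disturbances when the cost is a function of observed signals (Agarwal et al., 2019; Simchowitz et al., 2020). When the cost involves a hidden state, sublinear regret can be impossible, as Ye et al. (2026) show for filtering with an unknown model. Attacks that are hard to detect from the innovations are studied by Bai et al. (2017), among others.

The closest conceptual precedents are approachability (Blackwell, 1956), its use in repeated games with incomplete information (Kohlberg, 1975), and its extension to partial monitoring (Perchet, 2011; Mannor et al., 2011). Our criterion is a control analogue of their conditions. Those theorems concern finite games with bounded payoffs. Here the plant has memory, and the adversary can spend its whole budget in one step.

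We also borrow exponential weights (Freund and Schapire, 1997) and a splitting by amplitude in the spirit of Kadec and Pełczyński (1962). The nested-set argument behind Theorem 2 is related to Lepski (1990) and to the factor-two bound for interpolatory algorithms (Traub and Woźniakowski, 1980).

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product. Also $\|x\|_T^2=\sum_{0\le t<T}|x_t|^2$ and $\|x\|_{\mathbb E}^2=\mathbb E\|x\|^2$. A *filter* is a causal linear time-invariant (LTI) map with absolutely summable impulse response. FIR means finite impulse response. For an LTI map $\Phi$, the adjoint is $\Phi^*$, the part with lags $0,1,2,\dots$ is $[\Phi]_+$, the $\ell^2$ gain is $\|\Phi\|_\infty$, and the $\mathcal L_2$ norm is $\|\Phi\|_2$.

## 2 Adversarially Robust Control with an Unknown Budget

Consider the plant
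$$
x_{t+1}=Ax_t+Bu_t+G_0w_t+G_1\delta_t,\qquad y_t=Cx_t+H_0w_t+H_1\delta_t,\qquad z_t=\begin{bmatrix}Q^{1/2}x_t\\R^{1/2}u_t\end{bmatrix}.\tag{1}
$$

**Assumption 1.** The $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $x_0\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0\succ0$. We have $Q\succeq0$ and $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. The Kalman filter Riccati equation has a stabilizing solution $\Sigma\succeq0$ with $\Sigma_e=C\Sigma C^\top+H_0H_0^\top\succ0$.

State feedback is the case $C=I$, $H_0=0$, $H_1=0$, $G_0G_0^\top\succ0$.

A *policy* $\pi$ chooses $u_t$ as a measurable function of $y_{0:t}$ and a private random seed. An *attack* chooses $\delta_t$ as a measurable function of $x_0$, $w_{0:t}$ and its own seed. The seeds are independent of each other and of $(x_0,w)$. The adversarial cost and the minimax cost are
$$
\mathrm{AC}_\varepsilon(\pi)=\limsup_{T\to\infty}\mathrm{AC}^T_\varepsilon(\pi),\qquad \mathrm{AC}^T_\varepsilon(\pi)=\sup_{\|\delta\|_T^2\le T\varepsilon\ \text{a.s.}}\frac1T\,\mathbb E\|z\|_T^2,\qquad v(\varepsilon)=\inf_\pi\mathrm{AC}_\varepsilon(\pi).
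$$
The nominal cost is $\mathrm{NC}=\mathrm{AC}_0$.

**Definition 1.** A curve $b:[0,\infty)\to[0,\infty)$ is *attainable* if, for every $\eta>0$, there is one policy $\pi$ with $\mathrm{AC}_\varepsilon(\pi)\le b(\varepsilon)+\eta(1+\varepsilon)$ for all $\varepsilon\ge0$.

We use the standard innovations form of (1). Let $P_\star$ and $K_\star$ be the LQR solution and gain, and put $\Psi=R+B^\top P_\star B$. Let $\hat x_t$ be the steady-state Kalman predictor, started at zero. Set
$$
e_t=\Sigma_e^{-1/2}(y_t-C\hat x_t),\qquad u_t=K_\star\hat x_t+K_ee_t+\Psi^{-1/2}q_t,
$$
where $K_e$ is the gain for which $q=0$ is the LQG controller. Policies correspond exactly to rules $q_t=f_t(e_{0:t},\text{seed})$, and
$$
z=Z_0w+Z_1\delta+Z_2q+z^{\rm init},\qquad e=U_0w+U_1\delta+e^{\rm init}.\tag{2}
$$
The five filters are exponentially stable. The initial terms are linear in $x_0$ and decay exponentially. In particular, $e$ does not depend on the policy. The two Riccati equations and the optimality of LQG give the familiar identities
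$$
Z_2^*Z_2=I,\qquad U_0U_0^*=I,\qquad [Z_2^*Z_0U_0^*]_+=0.\tag{3}
$$
Write $d=(w,\delta)$, $U=[U_0\ U_1]$ and $Z=[Z_0\ Z_1]$. A filter $F$ defines the linear policy $q=Fe$, with closed loop $Z^F=[Z_0^F\ Z_1^F]=Z+Z_2FU$.

**Definition 2.** A *stationary attack* $\alpha$ is the law of a centered stationary Gaussian process $d=(w,\delta)$ on $\mathbb Z$ such that $w$ is white with covariance $I$, and $\mathbb E\,w_t\delta_s^\top=0$ for $s<t$. Its power and its cost under a filter $F$ are
$$
\mathrm{pow}(\alpha)=\mathbb E|\delta_0|^2,\qquad J(F,\alpha)=\mathbb E|(Z^Fd)_0|^2 .
$$
Stationary attacks are *indistinguishable* if they give the same law to $e=Ud$.

**Lemma 1.** *Under Assumption 1,*
$$
v(\varepsilon)=\inf_F\max_{\mathrm{pow}(\alpha)\le\varepsilon}J(F,\alpha)=\max_{\mathrm{pow}(\alpha)\le\varepsilon}\inf_FJ(F,\alpha).
$$
*The function $v$ is continuous and concave, and $v(0)$ is the LQG cost.*

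Thus linear policies suffice when the budget is known. The next theorem treats the unknown budget.

**Theorem 1.** *Suppose Assumption 1 holds, and let $b:[0,\infty)\to[0,\infty)$ be continuous and concave. Then $b$ is attainable if and only if*
$$
\inf_F\sum_{i=1}^kp_iJ(F,\alpha_i)\le\sum_{i=1}^kp_i\,b(\mathrm{pow}(\alpha_i))\tag{4}
$$
*for every finite family of indistinguishable stationary attacks $\alpha_1,\dots,\alpha_k$ and every probability vector $p$.*

*If (4) holds, then for each $\eta>0$ there are a deterministic policy and a constant $c_\eta$ such that*
$$
\mathbb E\|z\|_T^2\le T\big(b(\varepsilon)+\eta(1+\varepsilon)\big)+c_\eta\tag{5}
$$
*for all $T$, all $\varepsilon\ge0$, and all attacks with $\mathbb E\|\delta\|_T^2\le T\varepsilon$.*

The left side of (4) is a Wiener filtering problem. To prove necessity, we turn the stationary attacks into finite-horizon attacks that respect the hard budget and whose measurement laws merge in total variation (Appendix A).

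To prove sufficiency, we approximate $b$ by finitely many lines $\beta_i+\gamma_i^2\varepsilon$. Duality then supplies a finite list of *certificates* $(F,(\Lambda_i,\chi_i)_i)$. A certificate bounds the unobserved excess of the cost over line $i$ by an observed quadratic statistic of $e$. Algorithm 1 keeps all these statistics small at once. It passes the large part of each innovation to a fixed filter $F_0$ with a suitable closed-loop $\mathcal H_\infty$ gain. The final policy averages the outputs of Algorithm 1 over several widely separated thresholds. Appendix B specifies the inputs and proves (5).

> **Algorithm 1: Control without a budget, at threshold $\Gamma$**
>
> **Input:** a filter $F_0$, a list of certificates, an integer $\Gamma\ge2$, a rate $\mu>0$.
>
> 1. Divide time into blocks $I_n=[nL,(n+1)L)$, where $L=\Gamma^2$. Let $\bar e_t$ be the projection of $e_t$ onto the ball of radius $\Gamma$, and let $\bar e^n=\bar e\,1_{I_n}$.
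> 2. At the start of block $n$, set $p_i^n\propto\exp(\mu\sum_{m<n}r_i^m)$. Take the first certificate $(F^n,\Lambda^n,\chi^n)$ in the list that satisfies (10) for $p^n$.
> 3. For $t\in I_n$, output $q_t=\big(F_0(e-\bar e)+\sum_{m\le n}F^m\bar e^m\big)_t$.
> 4. At the end of the block, record $r_i^n=\langle\bar e^n,\Lambda_i^n\bar e^n\rangle+L\chi_i^n$ for each $i$.

**Remark 1.** Continuous concave curves are the lower envelopes of soft-constrained guarantees $\beta+\gamma^2\varepsilon$, the form used by Lee et al. (2022). If the budget is imposed in expectation, concavity loses nothing on $\varepsilon>0$. Indeed, randomizing between attacks makes each finite-horizon curve concave. If a policy has finite costs, a subsequence of these curves converges on $(0,\infty)$ to a concave curve below that of the policy. Extended continuously to zero, the limit satisfies (4) by Proposition 1 in Appendix A, so (5) applies to it.

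## 3 Performance-Robustness Tradeoff Bounds

Theorem 1 reduces questions about nonlinear policies to questions about finitely many quadratic functions. We use it to study the curve
$$
b_\star(\varepsilon)=\Big(\sqrt{v(\varepsilon)}+\sqrt{v(\varepsilon)-v(0)}\Big)^2 .
$$

### 3.1 Upper Bound

**Theorem 2.** *For every plant satisfying Assumption 1, the curve $b_\star$ is attainable. In particular, for each $\eta>0$ one policy satisfies*
$$
\mathrm{NC}\le v(0)+\eta\qquad\text{and}\qquad\mathrm{AC}_\varepsilon\le4v(\varepsilon)+\eta(1+\varepsilon)\quad\text{for all }\varepsilon\ge0 .
$$

Poor controllability or observability can make $v$ large. Theorem 2 bounds the further loss from insisting on nominal optimality and from not knowing the budget. This bound depends on the plant only through $v$.

### 3.2 Lower Bound

**Theorem 3.** *Let $\theta>1$ and $1-1/\theta<\rho<1$. There is a plant with one state, satisfying Assumption 1, for which $v(\varepsilon)=\theta v(0)>0$ for all $\varepsilon\ge1$ and the following hold.*

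1. *Every policy satisfies $\sqrt{\mathrm{AC}_4}+\sqrt{\mathrm{NC}-v(0)}\ge\sqrt{\rho\,b_\star(4)}$.*
2. *Every linear policy, possibly time-varying, satisfies $\max\{\mathrm{NC}/v(0),\ \mathrm{AC}_\theta/v(\theta)\}\ge(\theta-1)/4$.*

Letting $\rho\to1$ in part 1 shows that $b_\star$ is sharp for nominally optimal policies at every value of the ratio $v(\varepsilon)/v(0)>1$.

Relaxing nominal optimality does not improve the factor four. Suppose $\mathrm{NC}\le c'v(0)$ and $\mathrm{AC}_4\le c\,v(4)$ could be achieved on every plant. Part 1 would give
$$
\sqrt c+\sqrt{(c'-1)/\theta}\ge\sqrt\rho\,\big(1+\sqrt{1-1/\theta}\big),
$$
and $\theta\to\infty$ yields $c\ge4$.

### 3.3 Budgets with No Tradeoff

Under state feedback, $z$ is a filter of $(e,q)$. Indistinguishable attacks therefore have equal costs, and (4) holds with $b=v$ by Lemma 1. The whole minimax curve is then attainable, as regret bounds in online control would suggest (Agarwal et al., 2019). Hence the nominal loss that Lee et al. (2022) establish for their static controllers can be made arbitrarily small by nonlinear policies.

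Under measurement feedback the same conclusion survives locally. Put $D^\circ=[Z_1^*Z_0]_+$. Then $\delta=D^\circ w$ is the causal direction in which the cost of the LQG controller increases fastest. The attack $\lambda D^\circ w$ gives $e$ the spectral density $I+\lambda\dot S+O(\lambda^2)$, where
$$
\dot S=U_1D^\circ U_0^*+(U_1D^\circ U_0^*)^* .
$$

**Theorem 4.** *Suppose Assumption 1 holds and $\dot S\not\equiv0$. Then there are $\varepsilon_0>0$ and an attainable curve that equals $v$ on $[0,\varepsilon_0]$.*

*The condition $\dot S\not\equiv0$ holds whenever $(G_1,H_1)=\kappa(G_0,H_0)$ for a scalar $\kappa\ne0$ and the steady-state LQG input is not identically zero.*

## 4 A Worked Example

The following plant proves Theorem 3. Let $h_t=w_{1,t}+\sigma w_{2,t}$ with $\sigma>0$, and take
$$
x_{t+1}=h_t-u_t,\qquad y_t=w_{1,t}+\delta_t,\qquad Q=1,\qquad R=1/\rho-1 .
$$
Here $\Sigma=\sigma^2$, $\Sigma_e=1$ and $e=y$. Put $s=\sqrt{1+\sigma^2}$ and $u=\rho\tilde u$. Then
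$$
x_{t+1}^2+Ru_t^2=(1-\rho)h_t^2+\rho(h_t-\tilde u_t)^2 .
$$
The LQG controller is $\tilde u=y$, so $v(0)=s^2-\rho$. The input $u=0$ always costs $s^2$, and the attack $\delta=-w_1$ erases the measurement. Thus $v(\varepsilon)=s^2$ for $\varepsilon\ge1$. The choice $s^2=\rho\theta/(\theta-1)>1$ gives the ratio $\theta$.

**All policies.** Let $\alpha_1$ be the zero attack, and let $\alpha_2$ be $\delta=-w_1-h/s$. The latter has power $2+2/s<4$. Both make $e$ standard white noise. Under $\alpha_1$ we have $h=e+\sigma w_2$, while under $\alpha_2$ we have $h=-se$. With prior $(1-p,p)$, the left side of (4) is therefore
$$
(1-p)v(0)+p\big[(1-\rho)s^2+\rho(1-p)(s+1)^2\big].
$$
By Proposition 1, this is at most $(1-p)\mathrm{NC}+p\,\mathrm{AC}_4$. Writing $r=\mathrm{NC}-v(0)$, we obtain
$$
\mathrm{AC}_4\ge(1-p)\big[\rho(s+1)^2-r/p\big]\qquad(0<p<1).
$$
If $0<r<\rho(s+1)^2$, take $p=\sqrt{r/\rho}/(s+1)$. If $r=0$, let $p\to0$. In both cases $\sqrt{\mathrm{AC}_4}+\sqrt r\ge\sqrt\rho\,(s+1)$, and this inequality is trivial for larger $r$. Since $b_\star(4)=(s+\sqrt\rho)^2\le(s+1)^2$, part 1 follows.

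**Linear policies.** Let $k_t$ be the coefficient of $y_t$ in $\tilde u_t$. The nominal cost of step $t$ is at least $\rho(1-k_t)^2$. Under the attack with independent random signs $\delta_t=\pm\sqrt\theta$, it is at least $\rho\theta k_t^2$. Hence $\mathrm{NC}+\mathrm{AC}_\theta/\theta\ge\rho/2$. Dividing by $v(0)=v(\theta)/\theta=\rho/(\theta-1)$ proves part 2. ∎

**The visibility condition is needed.** In this plant $D^\circ w=-\rho\sigma w_2$, so $\dot S\equiv0$. Consider the attack that makes $e=w_1\cos\phi-w_2\sin\phi$, for small $\phi>0$. It has power $\varepsilon=2-2\cos\phi$ and is indistinguishable from the zero attack.

Put $k=\cos\phi-\sigma\sin\phi$. Under this attack the LQG controller has
$$
\mathbb E(h-\tilde u)^2=s^2+1-2k=\sigma^2+2\sigma\phi+\phi^2+O(\phi^3).
$$
Against every attack of the same power, the controller $\tilde u=ky$ has
$$
\mathbb E(h-\tilde u)^2\le\Big(\sqrt{\sigma^2+(1-k)^2}+k\sqrt\varepsilon\Big)^2=\sigma^2+2\sigma\phi+(1-\sigma^2)\phi^2+O(\phi^3).
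$$
So the attack raises the cost of LQG strictly above $v(\varepsilon)$. Give it weight $p$ and give the zero attack weight $1-p$. The best filter then improves on LQG by only $O(p^2)$. By Proposition 1, no attainable curve equals $v$ on an interval $[0,\varepsilon_0]$.

## 5 Conclusion

For Gaussian linear plants with long-run average cost, indistinguishable attacks determine which continuous concave guarantees one controller can meet. They cost at most a factor of four relative to knowing the budget, and this factor is sharp. Under a visibility condition they cost nothing at small budgets.

The certificates are obtained by compactness, so we give no bound on their number, their length, or the transient constant $c_\eta$. We also leave open whether the tolerance can be removed, and which nonconcave curves are attainable under an almost sure budget.

## Appendix A: Proofs from Section 2

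We identify a stationary attack with its covariance sequence, under the topology of pointwise convergence. The attacks of power at most $\varepsilon$ form a compact convex set. On it, $J(F,\cdot)$ and the covariances of $e$ are affine and continuous, because impulse responses are summable.

We use the minimax theorem of Fan (1953) in the following form. Let $X$ be compact and convex, and let $Y$ be convex. If $f(x,y)$ is continuous and concave in $x$ and convex in $y$, then $\inf_y\max_xf=\max_x\inf_yf$.

For an indistinguishable family $\alpha_1,\dots,\alpha_k$, let $\mathcal H$ be the $L^2$ closure of $\{(Fe)_0:F\text{ a filter}\}$. This Hilbert space is common to all the $\alpha_i$. By time shifts, each $q\in\mathcal H$ defines a stationary process. Since $Z_2^*Z_2=I$, the cost under $\alpha_i$ extends continuously to
$$
J_i(q)=\mathbb E_{\alpha_i}|(Zd+Z_2q)_0|^2=\|q-m_i\|_{\mathcal H}^2+J_i^{\min},\qquad m_i\in\mathcal H,\quad J_i^{\min}\ge0.\tag{6}
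$$

### A.1 Two auxiliary lemmas

**Lemma 2.** *Let $\delta$ be an attack that is bounded on an interval $I$ of length $L$, and put $d^I=(w,\delta)1_I$. Let $\mathcal G$ be generated by $x_0$, the attack's seed, and the noise before $I$. There is a $\mathcal G$-measurable stationary attack $\alpha$ such that, for every LTI map $\Phi$ with summable two-sided impulse response,*
$$
\mathbb E\big[\langle d^I,\Phi d^I\rangle\mid\mathcal G\big]=L\,\mathbb E_\alpha\,d_0^\top(\Phi d)_0 .
$$

*Proof:* The sequence $l\mapsto L^{-1}\sum_t\mathbb E[d^I_{t+l}(d^I_t)^\top\mid\mathcal G]$ is an average of autocorrelations. It is therefore the covariance sequence of a stationary Gaussian process. For $t\in I$, the variable $w_t$ is independent of $\mathcal G$ and the earlier values of $d$, taken jointly. This gives both conditions in Definition 2. The identity follows by summing against the impulse response of $\Phi$. ∎

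**Lemma 3.** *Let $X,h$ be jointly Gaussian centered vectors. Suppose $\mathrm{Cov}(X)\succeq aI$ and $\mathbb E|h|^2\le a\vartheta^2$, where $a>0$ and $0\le\vartheta\le1/6$. Then the laws of $X$ and $X+h$ are within $2\vartheta$ in total variation.*

*Proof:* After a linear change of variables, $\mathrm{Cov}(X)=I$ and $\mathbb E|h|^2\le\vartheta^2$. Bessel's inequality gives $\|\mathbb E\,hX^\top\|_F\le\vartheta$. So $\mathrm{Cov}(X+h)=I+\Delta$ with $\|\Delta\|_F\le3\vartheta\le1/2$. If $\lambda_j$ are the eigenvalues of $\Delta$, the relative entropy is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))\le\frac12\|\Delta\|_F^2$. Apply Pinsker's inequality. ∎

### A.2 A lower bound for every policy

**Proposition 1.** *Let $\alpha_1,\dots,\alpha_k$ be indistinguishable. For each $i$, suppose that $\varepsilon_i>\mathrm{pow}(\alpha_i)$ or that $\varepsilon_i=\mathrm{pow}(\alpha_i)=0$. Then every policy $\pi$ and probability vector $p$ satisfy*
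$$
\liminf_{T\to\infty}\sum_ip_i\,\mathrm{AC}^T_{\varepsilon_i}(\pi)\ge\inf_F\sum_ip_iJ(F,\alpha_i)=:J^\star .
$$
*In particular, $\sum_ip_i\,\mathrm{AC}_{\varepsilon_i}(\pi)\ge J^\star$.*

*Proof:* Discard indices with $p_i=0$. If the lower limit is finite, pass to a sequence of horizons that realizes it. All the costs $\mathrm{AC}^T_{\varepsilon_i}$ are then bounded. Constants $c$ below do not depend on $T$ or $t$.

*Step 1: the stationary optimum.* Let $q^\star\in\mathcal H$ minimize $\sum_ip_iJ_i$. Under $\alpha_i$, define the stationary Gaussian processes
$$
\zeta=Zd+Z_2q^\star,\qquad g=Z_2^*\zeta .
$$
The conditional mean $\hat g_i(e_{\le0})=\mathbb E_{\alpha_i}[g_0\mid e_{\le0}]$ is linear, so it belongs to $\mathcal H$. The first-order condition for $q^\star$ is
$$
\sum_ip_i\hat g_i=0.\tag{7}
$$
Pairing (7) with $q^\star$ gives $\sum_ip_i\mathbb E_{\alpha_i}\zeta_0^\top(Z_2q^\star)_0=0$. Hence the numbers $j_i=\mathbb E_{\alpha_i}[2(Zd)_0^\top\zeta_0-|\zeta_0|^2]$ satisfy $\sum_ip_ij_i=J^\star$.

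*Step 2: finite-horizon attacks.* Let $N=\lfloor T^{1/4}\rfloor$. For $1\le j<N$ and $t\in\mathbb Z$, set
$$
a_j(t)=\sqrt{1-1/N}\,\cos\!\Big(\frac\pi2\Big(\frac{Nt}T-j\Big)\Big)\,1\{|Nt/T-j|<1\},\qquad a_0=\Big(1-\sum_{j\ge1}a_j^2\Big)^{1/2}.
$$
Then $a_0^2\ge1/N$, with equality on $[T/N,\,T-T/N]$.

Fix $i$ and take $N-1$ independent copies of $\alpha_i$. For any process $X$ defined under $\alpha_i$, write $X^\sharp=\sum_{j\ge1}a_jX^{(j)}$. This process is supported in $(0,T)$. We have $\sum_{j\ge1}(a_j(t)-a_j(t-l))^2\le c(lN/T)^2$. So any fixed LTI map $\Phi$ with exponentially decaying impulse response satisfies
$$
\mathbb E\big|(\Phi X^\sharp)_t-(\Phi X)^\sharp_t\big|^2\le c(N/T)^2.\tag{8}
$$

Take $x_0$ and a standard white noise $w^{(0)}$, independent of each other and of the copies. Use $a_0w^{(0)}+w^\sharp$ as the plant noise, and $\delta^\sharp$ as the perturbation. The noise at time $t$ is standard Gaussian and independent of $x_0$ and all earlier noises and perturbations. This joint law is therefore generated by an attack: sample each $\delta^\sharp_t$ from its conditional law given that past and the current noise.

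We have $\mathbb E\|\delta^\sharp\|^2\le T\,\mathrm{pow}(\alpha_i)$. The variables $|\delta^\sharp_t|^2$ have bounded variance and are independent at distances of at least $2T/N$. By Chebyshev's inequality, the event $\mathcal E=\{\|\delta^\sharp\|^2\le T\varepsilon_i\}$ has probability tending to one.

Let $\delta$ follow $\delta^\sharp$ until the budget would be exceeded, and be zero from then on. This attack is admissible and equals $\delta^\sharp$ on $\mathcal E$. By Cauchy–Schwarz, $\mathbb E\|\delta-\delta^\sharp\|^2=o(T)$. Let $z$ and $q$ be the signals that it produces under $\pi$.

*Step 3: a bound linear in $q$.* Detectability and $R\succ0$ give
$$
\|x\|_T+\|u\|_T\le c(\|z\|_T+\|w\|_T+\|\delta\|_T+|x_0|).
$$
The signals $x-\hat x$ and $e$ are stable responses to $(x_0,w,\delta)$. Hence $\mathbb E\|q\|_T^2=O(T)$.

By (2), (8) and $\sum_{0\le t<T}a_0(t)^2=O(T/N)$, we have $\mathbb E\|z-(Zd)^\sharp-Z_2q\|_T^2=o(T)$. Insert this in the inequality $\|z\|_T^2\ge2\langle z,\zeta^\sharp\rangle-\|\zeta^\sharp\|^2$, and apply (8) to $Z_2^*\zeta^\sharp$. The result is
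$$
\mathbb E\|z\|_T^2\ge Tj_i+2\sum_{0\le t<T}\mathbb E\,q_t^\top g^\sharp_t-o(T).\tag{9}
$$

*Step 4: the linear terms cancel on average.* Under the unstopped attack $\delta^\sharp$, the innovations on $[0,T)$ are $\tilde e+h$, where
$$
\tilde e=e^\circ+e^\sharp,\qquad e^\circ=e^{\rm init}+U_0(a_0w^{(0)}1_{t\ge0}),\qquad\mathbb E\|h\|_T^2\le cN^2/T .
$$
If $x_0$ had covariance $\Sigma$ and $a_0$ were $1$, then $e^\circ$ would be standard white noise. Since $\Sigma_0\succ0$ and $a_0^2\ge1/N$, it follows that $\mathrm{Cov}(e^\circ)\succeq I/N$ for large $N$.

Write $q_t=f_t(e_{0:t})$, suppressing the independent seed, and put $f_t^M=f_t1\{|f_t|\le M\}$. We replace $q_t$ in (9) by $f_t^M(\tilde e_{0:t})$ in three stages.

- Replacing $f_t$ by $f_t^M$ changes term $t$ by at most $M^{-1/2}(\mathbb E|q_t|^2)^{3/4}(\mathbb E|g^\sharp_t|^4)^{1/4}$. The total change is at most $cT/\sqrt M$.
- Replacing the true innovations by $\tilde e+h$ changes nothing on $\mathcal E$. The total change is $M\,o(T)$.
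- To remove $h$, add an independent standard Gaussian vector $n$ to $g_t^\sharp$. This leaves the expectation unchanged. The vector $X=(\tilde e_{0:t},\,g^\sharp_t+n)$ has covariance at least $I/N$, because $(e^\circ,n)$ is independent of $(e^\sharp,g^\sharp)$. Since $N^3/T\to0$, Lemma 3 shows that $X$ and $X+(h_{0:t},0)$ are $o(1)$ apart in total variation, uniformly in $t$. The integrand has second moment at most $cM^2$ under both laws. The total change is again $M\,o(T)$.

Finally, condition on $e^\circ$ and $(e^{(j)}_{\le t})_j$ to obtain
$$
\mathbb E\,f_t^M(\tilde e_{0:t})^\top g_t^\sharp=\mathbb E\Big[f_t^M(\tilde e_{0:t})^\top\sum_{j\ge1}a_j(t)\,\hat g_i(e^{(j)}_{\le t})\Big].
$$
The joint law of $e^\circ$ and the $e^{(j)}$ does not depend on $i$. By (7), the $p$-average of the right side is zero. Average (9) over $i$, divide by $T$, and let $T\to\infty$ and then $M\to\infty$. ∎

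### A.3 Proof of Lemma 1

The two stationary expressions agree by the minimax theorem. Call their value $\bar v(\varepsilon)$. It is concave, because $\inf_FJ(F,\alpha)$ is concave in $\alpha$. By (3), $\bar v(0)$ is the LQG cost. Taking $F=0$ gives
$$
\bar v(0)\le\bar v(\varepsilon)\le\big(\sqrt{\bar v(0)}+\|Z_1\|_\infty\sqrt\varepsilon\big)^2,
$$
so $\bar v$ is finite and continuous.

Lemma 2 with $I=[0,T)$ shows that the policy $q=Fe$ has $\mathrm{AC}_\varepsilon\le\max_{\mathrm{pow}(\alpha)\le\varepsilon}J(F,\alpha)$. Thus $v\le\bar v$. Proposition 1 with $k=1$, together with continuity, gives $v\ge\bar v$. ∎

## Appendix B: Proof of Theorem 1

Necessity follows from Proposition 1 by letting $\varepsilon_i\downarrow\mathrm{pow}(\alpha_i)$ and $\eta\downarrow0$. We now assume (4) and prove (5) with $3\eta$ in place of $\eta$.

Choose finitely many lines, indexed by $i=1,\dots,k$, such that
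$$
b(\varepsilon)+\eta(1+\varepsilon)\le\min_i(\beta_i+\gamma_i^2\varepsilon)\le b(\varepsilon)+2\eta(1+\varepsilon)\qquad(\varepsilon\ge0).
$$
This is possible because $b$ is the infimum of its affine majorants. A majorant whose slope is within $\eta/2$ of the limiting slope of $b$ lies below $b+\eta(1+\varepsilon)$ for all large $\varepsilon$. By compactness, finitely many more cover the remaining interval in the same sense. Add $\eta(1+\varepsilon)$ to each.

### B.1 Certificates

A *certificate* consists of an FIR filter $F$, self-adjoint two-sided FIR maps $\Lambda_1,\dots,\Lambda_k$, and numbers $\chi_1,\dots,\chi_k$. We require that, for every stationary attack $\alpha$ and every $i$,
$$
J(F,\alpha)\le\beta_i+\gamma_i^2\,\mathrm{pow}(\alpha)+\mathbb E_\alpha\,e_0^\top(\Lambda_ie)_0+\chi_i .
$$

**Lemma 4.** *There is an FIR filter $F_0$ with $\|Z_1^{F_0}\|_\infty<\min_i\gamma_i$. For every $\nu>0$ there is a finite list of certificates such that, for each probability vector $p$, some member satisfies*
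$$
\Big\|\sum_ip_i\Lambda_i\Big\|_\infty\le\nu,\qquad\sum_ip_i\chi_i\le\nu.\tag{10}
$$

*Proof:* First suppose that all $p_i>0$. Let $\mathcal K$ consist of the tuples $(\tau,\alpha_1,\dots,\alpha_k)$ with $\tau\ge0$ and $\tau+\sum_ip_i\,\mathrm{pow}(\alpha_i)=1$. Here each $\alpha_i$ is as in Definition 2, except that $w$ has covariance $\tau I$. The set $\mathcal K$ is compact and convex. For FIR $F$ and $\Lambda_i$ with $\sum_ip_i\Lambda_i=0$, define
$$
f=\sum_ip_i\Big[J(F,\alpha_i)-\beta_i\tau-\gamma_i^2\,\mathrm{pow}(\alpha_i)-\mathbb E_{\alpha_i}e_0^\top(\Lambda_ie)_0\Big].
$$
We claim that $\inf_{F,\Lambda}f\le-\eta$ at every point of $\mathcal K$. FIR filters are dense among filters, so they suffice in (4). There are three cases.

- If $\alpha_i$ and $\alpha_j$ give $e$ different covariances, take $\Lambda_i=\Lambda/p_i$, $\Lambda_j=-\Lambda/p_j$ and the others zero. Scaling a suitable $\Lambda$ sends $f$ to $-\infty$.
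- If all these covariances agree and $\tau>0$, apply (4) to the attacks $\alpha_i/\tau$.
- If they agree and $\tau=0$, multiply each perturbation by $\sqrt a$ and adjoin an independent standard white $w$. The resulting attacks are indistinguishable and cost at least $aJ(F,\alpha_i)$. Apply (4), divide by $a$, and let $a\to\infty$. This gives $\inf_F\sum_ip_iJ(F,\alpha_i)\le\sum_ip_i(\gamma_i^2-\eta)\,\mathrm{pow}(\alpha_i)$, as needed.

By the minimax theorem, one pair $(F,\Lambda)$ has $\max_{\mathcal K}f<0$. By homogeneity, $f<0$ for $\tau=1$ and all tuples of stationary attacks. Let $\chi_i$ be the supremum of the $i$th bracket over $\alpha_i$, with $\tau=1$. The $\alpha_i$ vary independently, so each $\chi_i$ is finite and $\sum_ip_i\chi_i\le0$. We have obtained a certificate.

Apply the same argument to the single line with smallest $\gamma_i$, for which $\Lambda=0$. Call the resulting filter $F_0$. At $\tau=0$ the perturbation ranges over all centered stationary Gaussian processes of unit power, including sinusoids. Hence $\|Z_1^{F_0}\|_\infty<\min_i\gamma_i$.

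If $p$ has zero entries, apply the construction to its support. For the remaining indices, write
$$
Z^Fd=Z_1^{F_0}\delta+Z_0^{F_0}w+Z_2(F-F_0)e .
$$
The strict gain bound and Young's inequality give $J(F,\alpha)\le\gamma_i^2\,\mathrm{pow}(\alpha)+c(1+\mathbb E_\alpha|e_0|^2)$ for some $c$. So we may take $\Lambda_i=cI$ and $\chi_i=c$.

Every $p$ now has a certificate with $\sum_ip_i\Lambda_i=0$ and $\sum_ip_i\chi_i\le0$. That certificate satisfies (10) in a neighborhood of $p$. Compactness of the simplex gives the finite list. ∎

### B.2 Analysis of Algorithm 1

Fix $\nu$ and the list from Lemma 4. Below, $c_0$ depends only on the plant. Constants $c$ may also depend on the lines, on $F_0$ and on the list. They do not depend on $\Gamma$, $T$ or the attack.

Because of the clipping, the scores satisfy $|r_i^n|\le\bar r$ for a deterministic $\bar r>0$ depending on $\Gamma$. Take $\mu=\nu L/\bar r^2$.

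Let $T=NL$ with $N\ge1$, and consider an attack with $S:=T+\mathbb E\|\delta\|_T^2<\infty$. By causality, we may set $w$ and $\delta$ to zero outside $[0,T)$. Sums over blocks run over $0\le n<N$.

*Step 1: the scores stay small.* By Hoeffding's lemma, $\log\sum_i\exp(\mu\sum_{m<n}r_i^m)$ increases during block $n$ by at most $\mu\sum_ip_i^nr_i^n+\mu^2\bar r^2/2$. By (10), $\sum_ip_i^nr_i^n\le\nu(\|\bar e^n\|^2+L)$. Therefore, for every $i$,
$$
\mathbb E\sum_nr_i^n\le\nu\big(\mathbb E\|e\|_T^2+2T\big)+\frac{\log k}\mu\le c_0\nu S+\frac{\log k}\mu.\tag{11}
$$

*Step 2: clipping removes the large part of the attack.* Split $\delta=\delta^{\rm lo}+\delta^{\rm mid}+\delta^{\rm hi}$ according to whether $|\delta_t|$ lies in $[0,\sqrt\Gamma]$, $(\sqrt\Gamma,\Gamma^2]$ or $(\Gamma^2,\infty)$. Each part is an attack. Put
$$
\omega^2=\|\delta^{\rm mid}\|_{\mathbb E}^2/S+1/\Gamma\le2,\qquad d^{\rm lo}=(w,\delta^{\rm lo}),\qquad e^{\rm lo}=Ud^{\rm lo}.
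$$
Projection onto a ball is 1-Lipschitz, so
$$
|\bar e_t-e^{\rm lo}_t|\le|e_t^{\rm init}|+|(U_1\delta^{\rm mid})_t|+\min\{|(U_1\delta^{\rm hi})_t|,2\Gamma\}+|e_t^{\rm lo}|\,1\{|e_t^{\rm lo}|>\Gamma\}.
$$
The first term has expected energy at most $c\le cS/\Gamma$. The energy of the third is at most $c\Gamma\sum_t|\delta_t^{\rm hi}|\le c\|\delta\|^2/\Gamma$. The mean square of the fourth is at most $\mathbb E|e_t^{\rm lo}|^6/\Gamma^4\le c/\Gamma$. Hence
$$
\mathbb E\|\bar e-e^{\rm lo}\|_T^2\le c\,\omega^2S.\tag{12}
$$

*Step 3: the blocks decouple.* Define the following responses on all of $t\ge0$:
$$
d^n=d^{\rm lo}1_{I_n},\qquad e^n=Ud^n,\qquad z^n=Z^{F^n}d^n,\qquad z^{\rm lo}=\sum_nz^n,\qquad z^{\rm hi}=Z_1^{F_0}\delta^{\rm hi}.
$$
The list is finite, so all these impulse responses are bounded at lag $l$ by $c\vartheta^l$, for one $\vartheta<1$. In particular, $\sum_n(\|e^n\|_{\mathbb E}^2+\|z^n\|_{\mathbb E}^2)\le cS$.

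Let $n(t)=\min\{\lfloor t/L\rfloor,N\}$. The spillover from earlier blocks is $o_t=\sum_{m<n(t)}(|e_t^m|+|z_t^m|)$. It has root mean square at most $c\sqrt\Gamma\,\vartheta^{t-n(t)L}$. Thus $\|o\|_{\mathbb E}^2\le c\Gamma N=cT/\Gamma$. Moreover,
$$
\sum_n|\bar e_t^n-e_t^n|\le|\bar e_t-e_t^{\rm lo}|\,1_{t<T}+2o_t .
$$
Together with (12), these facts give
$$
\Big\|\sum_n|\bar e^n-e^n|\Big\|_{\mathbb E}\le c\,\omega\sqrt S,\qquad\|z^{\rm lo}\|_{\mathbb E}^2\le\sum_n\|z^n\|_{\mathbb E}^2+c\,\omega S.\tag{13}
$$

On $[0,T)$, the definition of $q$ and (2) give
$$
z-z^{\rm lo}-z^{\rm hi}=z^{\rm init}+Z_1^{F_0}\delta^{\rm mid}+Z_2F_0(e^{\rm init}+e^{\rm lo}-\bar e)+Z_2\sum_nF^n(\bar e^n-e^n).
$$
Bound the impulse responses in the last sum by their common envelope. Then (12) and (13) yield
$$
\mathbb E\|z-z^{\rm lo}-z^{\rm hi}\|_T^2\le c\,\omega^2S.\tag{14}
$$

*Step 4: the two responses are nearly orthogonal.* We have $\sum_t\mathbb E|z_t^{\rm lo}|^4\le cT\Gamma^2$ and $|\delta_t^{\rm hi}|^{4/3}\le\Gamma^{-4/3}|\delta_t|^2$. The filter $Z_1^{F_0}$ is bounded on $\ell^{4/3}$. Hölder's inequality therefore gives
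$$
|\mathbb E\langle z^{\rm lo},z^{\rm hi}\rangle|\le c\,(T\Gamma^2)^{1/4}(S\Gamma^{-4/3})^{3/4}\le cS/\sqrt\Gamma\le c\,\omega S.\tag{15}
$$

*Step 5: applying the certificates.* The certificate for block $n$ is determined before that block starts. Apply Lemma 2 to the attack $\delta^{\rm lo}$ on $I_n$, use the certificate inequality, and take expectations. For each $i$,
$$
\sum_n\|z^n\|_{\mathbb E}^2\le\beta_iT+\gamma_i^2\|\delta^{\rm lo}\|_{\mathbb E}^2+\mathbb E\sum_n\big[\langle e^n,\Lambda_i^ne^n\rangle+L\chi_i^n\big].
$$
By (13) and Cauchy–Schwarz, the last term is at most $\mathbb E\sum_nr_i^n+c\,\omega S$. Also $\|z^{\rm hi}\|_{\mathbb E}^2\le\gamma_i^2\|\delta^{\rm hi}\|_{\mathbb E}^2$ by Lemma 4. The three parts of $\delta$ have disjoint supports. Combining these facts with (11) and (13)–(15), we obtain
$$
\mathbb E\|z\|_T^2\le\beta_iT+\gamma_i^2\,\mathbb E\|\delta\|_T^2+(c_0\nu+c\,\omega)S+\frac{\log k}\mu\qquad\text{for every }i.\tag{16}
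$$

### B.3 Averaging over thresholds

Choose $\nu$ with $c_0\nu\le\eta/2$. This fixes the list and the constant $c$ in (16). Then choose an integer $M\ge2$ with $c\sqrt{2/M}\le\eta/2$.

Run Algorithm 1 with each of the thresholds $\Gamma_j=M^{4^{j-1}}$, $1\le j\le M$, and apply the average of the $M$ outputs. The runs can share the same $e$, because $e$ does not depend on the control. Since $z$ is affine in $q$, the cost of the average is at most the average of the costs.

The intervals $(\sqrt{\Gamma_j},\Gamma_j^2]$ are disjoint. Hence $\sum_j\omega_j^2\le2$, and the average of the $\omega_j$ is at most $\sqrt{2/M}$.

Suppose $\mathbb E\|\delta\|_T^2\le T\varepsilon$ and $T$ is a multiple of $\Gamma_M^2$. Averaging (16) over $j$ and minimizing over $i$ gives
$$
\mathbb E\|z\|_T^2\le T\min_i(\beta_i+\gamma_i^2\varepsilon)+\eta T(1+\varepsilon)+c_\eta\le T\big(b(\varepsilon)+3\eta(1+\varepsilon)\big)+c_\eta .
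$$
For any other $T$, extend the attack by zero up to the next multiple of $\Gamma_M^2$. This changes only $c_\eta$. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 2

Put $v_0=v(0)$. The function $a\mapsto2a-v_0+2\sqrt{a(a-v_0)}$ is continuous, increasing and concave on $[v_0,\infty)$. So $b_\star$ is continuous and concave by Lemma 1. It remains to verify (4).

Order an indistinguishable family by increasing power, and let $v_l=v(\mathrm{pow}(\alpha_l))$ for $1\le l\le k$. We will find one $q\in\mathcal H$ such that
$$
\sqrt{J_l(q)}\le\sqrt{v_l}+\sqrt{v_l-v_0}\qquad\text{for all }l.\tag{17}
$$
This implies (4), because filters are dense in $\mathcal H$.

By (6), each $\sqrt{J_l}$ is 1-Lipschitz, and $\max_{i\le l}J_i$ has a minimizer $q_l$. By Lemma 1, its minimum is at most $v_l$. If this minimum is at most $v_0$ for $l=k$, take $q=q_k$.

Otherwise, let $j$ be the first index at which the minimum exceeds $v_0$. For $a\ge0$, set
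$$
f_a=\max\{J_1,\dots,J_{j-1},\,J_j-a\}.
$$
The minimum of $f_a$ is continuous in $a$ and exceeds $v_0$ at $a=0$. It is at most $v_0$ for large $a$, as we see by evaluating at $q_{j-1}$, or at any point if $j=1$. Choose $a$ with $\min f_a=v_0$, and let $q$ be the minimizer. Since $f_a-\|\cdot\|_{\mathcal H}^2$ is convex,
$$
f_a(q')\ge v_0+\|q'-q\|_{\mathcal H}^2\qquad(q'\in\mathcal H).
$$

For $l<j$ we have $J_l(q)\le v_0\le v_l$. For $l\ge j$ we have $f_a(q_l)\le v_l$, and so $\|q_l-q\|_{\mathcal H}^2\le v_l-v_0$. Thus
$$
\sqrt{J_l(q)}\le\sqrt{J_l(q_l)}+\|q-q_l\|_{\mathcal H}\le\sqrt{v_l}+\sqrt{v_l-v_0},
$$
which is (17). ∎

### C.2 Proof of Theorem 4

*Step 1: a smooth curve of saddle points.* For filters $F$ and $D$, put $Y=Z_0^F+Z_1^FD$ and $V=U_0+U_1D$. Consider the equations
$$
D-\lambda\big[(Z_1^F)^*Y\big]_+=0,\qquad\big[Z_2^*YV^*\big]_+=0.\tag{18}
$$
Their left sides are continuous polynomial maps on the real Banach space of pairs of filters, with the $\ell^1$ norm.

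By (3), $(D,F)=(0,0)$ solves (18) at $\lambda=0$. The derivative there has the form $(\dot D,\dot F)\mapsto(\dot D,\ \dot F+\mathcal L\dot D)$ with $\mathcal L$ bounded, so it is invertible. The implicit function theorem gives a smooth solution $(D^\lambda,F^\lambda)$ near $\lambda=0$, with $D^\lambda=\lambda D^\circ+O(\lambda^2)$.

Let $\alpha^\lambda$ be the attack $\delta=D^\lambda w$. The second equation in (18) says that $F^\lambda$ minimizes $J(\cdot,\alpha^\lambda)$.

*Step 2: reading $\lambda$ from the measurements.* Since $\dot S\not\equiv0$, some entry $\psi(\alpha)$ of the covariance sequence of $e$ has $\frac{d}{d\lambda}\psi(\alpha^\lambda)\ne0$ at zero. Choose $\lambda_1>0$ such that $\lambda\mapsto\psi(\alpha^\lambda)$ is bi-Lipschitz on $[0,\lambda_1]$.

For any stationary attack $\alpha$, let $\hat\lambda(\alpha)$ minimize $|\psi(\alpha^\lambda)-\psi(\alpha)|$ over $[0,\lambda_1]$. Indistinguishable attacks have the same $\hat\lambda$.

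*Step 3: a wrong reading costs the adversary more than it gains.* Fix $\lambda\in(0,\lambda_1]$ and $\alpha$. Put
$$
\Delta=\delta-D^\lambda w,\qquad m^2=\mathbb E|\Delta_0|^2,\qquad\beta_\lambda=J(F^\lambda,\alpha^\lambda)-\mathrm{pow}(\alpha^\lambda)/\lambda .
$$
Constants $c$ are now independent of $\lambda$ and $\alpha$. The variable $\Delta_0$ is uncorrelated with future noise. So the first equation in (18) cancels the terms linear in $\Delta$, and
$$
J(F^\lambda,\alpha)-\frac{\mathrm{pow}(\alpha)}\lambda=\beta_\lambda+\mathbb E\big|(Z_1^{F^\lambda}\Delta)_0\big|^2-\frac{m^2}\lambda\le\beta_\lambda+\Big(c-\frac1\lambda\Big)m^2.\tag{19}
$$

Next, $|\psi(\alpha)-\psi(\alpha^\lambda)|\le c(m+m^2)$, so $|\hat\lambda-\lambda|\le c\min\{1,m\}$. The filter $W=F^{\hat\lambda}-F^\lambda$ thus has $\|W\|_\infty\le c\min\{1,m\}$. With $Y$ and $V$ evaluated at $\lambda$, and all signals evaluated at time zero,
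$$
J(F^{\hat\lambda},\alpha)-J(F^\lambda,\alpha)=2\,\mathbb E\big[(Yw+Z_1^{F^\lambda}\Delta)^\top Z_2W(Vw+U_1\Delta)\big]+\mathbb E|W(Vw+U_1\Delta)|^2 .
$$
The term $\mathbb E[(Yw)^\top Z_2WVw]$ vanishes by the second equation in (18). The rest is at most
$$
c\|W\|_\infty(m+m^2)+c\|W\|_\infty^2(1+m^2)\le cm^2 .
$$
Adding this to (19), we find $\lambda_0\in(0,\lambda_1]$ such that, for every $\alpha$,
$$
J(F^{\hat\lambda(\alpha)},\alpha)\le b(\mathrm{pow}(\alpha)),\qquad\text{where } b(\varepsilon):=\inf_{0<\lambda\le\lambda_0}\Big(\beta_\lambda+\frac\varepsilon\lambda\Big).\tag{20}
$$

*Step 4: conclusion.* The curve $b$ is concave, nondecreasing and upper semicontinuous. It is nonnegative by (20), and hence finite and continuous. Since $\hat\lambda$ is common to indistinguishable attacks, (20) implies (4). So $b$ is attainable, and in particular $b\ge v$.

At $\varepsilon=\mathrm{pow}(\alpha^\lambda)$ with $0<\lambda\le\lambda_0$, Lemma 1 gives
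$$
b(\varepsilon)\le J(F^\lambda,\alpha^\lambda)=\inf_FJ(F,\alpha^\lambda)\le v(\varepsilon).
$$
Since $D^\circ\ne0$, these budgets cover an interval $(0,\varepsilon_0]$. Continuity gives $b(0)=v(0)$.

Finally, suppose $(G_1,H_1)=\kappa(G_0,H_0)$. Then $Z_1=\kappa Z_0$ and $U_1=\kappa U_0$. Let $X_l$ and $X'_l$ be the Fourier coefficients of $Z_0^*Z_0$ and $U_0^*U_0$. The mean of $\operatorname{tr}\dot S$ over the unit circle is
$$
2\kappa^2\sum_{l\ge0}\operatorname{tr}(X_l^\top X'_l)=\kappa^2\big(\|Z_0U_0^*\|_2^2+\operatorname{tr}(X_0X'_0)\big).
$$
Both $X_0$ and $X'_0$ are positive semidefinite. So $\dot S\equiv0$ forces $Z_0U_0^*=0$, which means that the nominal steady-state LQG output $z$ is uncorrelated with $e$. Its component $R^{1/2}u$ is a filter of $e$, and therefore $u\equiv0$. ∎
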